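# The Coverage of Occam's Razor

Claude

*Autonomous unpublished manuscript*

**Abstract**

Almuallim and Dietterich proposed judging an inductive bias by its *coverage*, a count of the target concepts it learns at a given sample size. This paper asks how Occam's razor fares by that standard. We determine the exact coverage exponent of the algorithm that returns the shortest program consistent with the sample. With $n$ Boolean features, accuracy $\epsilon$, and a fraction $\sigma\ge 2\epsilon$ of the instances unseen, its coverage is $2^{(\Gamma+o(1))2^n}$, where $\Gamma=1-\sigma+\sigma H(p)$ and $2p(1-p)\sigma=\epsilon$. It follows that Occam's razor learns fewer concepts than an algorithm that *ignores its sample*, until an explicit constant fraction of all instances has been seen. We then show that ID3 and the smallest consistent decision tree also need $\Theta(2^n)$ examples to catch up with that algorithm. This comes from a sharp bound on how much any consistent algorithm must memorize in order to do so.

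## 1 Introduction

The preference for simple hypotheses is the best-studied bias in inductive learning. Its usual justification [Blumer et al. 87] is conditional: if the target concept has a short description, then a short consistent hypothesis is probably accurate. This says little about how the bias compares with others when nothing is known about the target.

Coverage analysis [Almuallim and Dietterich 94] was designed for such comparisons. One fixes the sample size $m$ and counts the concepts that an algorithm learns. Almuallim and Dietterich constructed algorithms of high coverage, among them Large-Ball, which corrects a default concept on the training examples and does nothing else. They studied the decision tree algorithms ID3, FRINGE and MDT (smallest consistent tree) by experiment, with five features.

Their measurements contain a curious fact. At the accuracy they used, an algorithm that always returns the same hypothesis has coverage 5,489. Call this algorithm *Blind*. From 14 of the 32 possible examples, ID3 learns only 1,756 concepts, and MDT, which pursues simplicity most thoroughly, learns only 496. This raises three questions:

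1. What is the coverage of Occam's razor in its ideal form, with a universal description language and unlimited search?
2. How many examples does it need to match Blind?
3. Does the deficit of the decision tree algorithms persist when there are many features?

This paper answers these questions. Theorem 1 gives the exact coverage exponent of the ideal razor, and hence its break-even point. At accuracy $0.1$, it must see about 18% of the instance space. Theorem 4 shows that a consistent algorithm can match Blind only if its hypotheses are essentially as long as those of Large-Ball. Theorem 5 deduces that the break-even sample size of ID3 and MDT is $\Theta(2^n)$.

The closest earlier work is [Manoj and Srebro 23]. They show that when the labels of a fixed program are flipped independently at rate $p$, the error of the shortest consistent program tends to $2p(1-p)$. Their estimate requires the fixed program to have length $o(m)$, and for general sources they bound the error only from above. Our lower bound on coverage for $m=o(2^n)$ is essentially their result on a finite domain. Lattimore and Hutter [Lattimore and Hutter 11] study the same rule when a constant fraction of the instances is seen, and prove that it learns targets of complexity $o(2^n)$.

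Our main task is the converse. An upper bound on coverage must deal with *all* targets, including those whose regular part takes about $m$ bits to describe and whose exceptions are dependent or unevenly spread. We show that no such structure improves the exponent.

## 2 Definitions and Notation

Let $U_n=\{0,1\}^n$ and $N=2^n$. A *concept* is a function $c:U_n\to\{0,1\}$, identified with its truth table. For a tuple $X$ of instances, $c(X)$ is the tuple of their labels. A *sample* of $c$ is a pair $(X,c(X))$ with $X$ uniform on $U_n^m$, so sampling is with replacement. We write $error(h,c)$ for the fraction of $U_n$ on which $h$ and $c$ differ.

A *learning algorithm* maps samples to concepts. It is *consistent* if its hypothesis always agrees with the sample. It *learns* $c$ if its hypothesis has error at most $\epsilon$ with probability at least $1-\delta$. Its *coverage* is the number of concepts it learns. The parameters $0<\epsilon<\frac12$ and $0<\delta<1$ are fixed throughout.

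Logarithms are to base 2, and $H(p)$ is the binary entropy function. The coverage of Blind is
$$\sum_{i\le\epsilon N}\binom Ni=2^{NH(\epsilon)-O(n)}.$$

Shannon entropy and mutual information are written $\mathbf H$ and $\mathbf I$. An instance or tuple is *fresh* if it is uniform and independent of everything introduced before it. The *deficiency* of a random tuple $Z\in U_n^k$ given $T$ is $kn-\mathbf H(Z\mid T)$. It is at least $\mathbf I(Z;T)$, and it does not increase when entries are deleted or fresh entries are added.

$K(v\mid w)$ denotes plain Kolmogorov complexity. Wherever we use it, all strings have length $2^{O(n)}$. We need three standard facts [Li and Vitányi 08]:

- **(K1)** For each $w$, fewer than $2^{\ell+1}$ strings $v$ have $K(v\mid w)\le\ell$.
- **(K2)** If a finite set $T$ can be enumerated from $w$ and $O(n)$ further bits, then $K(v\mid w)\le\log|T|+O(n)$ for all $v\in T$.
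- **(K3)** $K(v,w\mid u)=K(w\mid u)+K(v\mid w,u)\pm O(n)$.

Finally, define $G$ on $[0,\frac12]$ by $G(2p(1-p))=H(p)$, and let $G(v)=1$ for $v>\frac12$. The Taylor series of $H$ about $\frac12$ gives
$$G(v)=1-\frac1{\ln2}\sum_{k\ge1}\frac{(1-2v)^k}{2k(2k-1)}\qquad(0\le v\le\tfrac12).$$
Hence $G$ is continuous, nondecreasing and concave on $[0,\infty)$. Let
$$\Gamma(\epsilon,\sigma)=1-\sigma+\sigma\,G(\epsilon/\sigma).$$

## 3 The Razor Algorithm

In Sections 3–5 we let $n\to\infty$ and assume that
$$m/n\to\infty,\qquad m/N\to\lambda\in[0,\infty).$$
Terms of order $n$ are then $o(m)$. The fraction of instances absent from the sample tends to $\sigma=e^{-\lambda}$. In particular, $\sigma=1$ for polynomial sample sizes.

> **Algorithm Razor** (*Sample*)
> 1. Let $\ell$ be the least value of $K(h)$ over the concepts $h$ consistent with *Sample*.
> 2. Return a consistent concept $h$ with $K(h)\le\ell+s_n$.

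Figure 1: The Razor Algorithm. The slack $s_n\ge0$ is any sequence that is $o(m)$.

The choice in Step 2 may follow any deterministic rule. The slack absorbs a change of universal machine, as well as the difference between programs that print the truth table of $h$ and programs that evaluate $h$.

**Theorem 1** *The coverage of Razor is $2^{(\Gamma(\epsilon,\sigma)+o(1))N}$.*

The exponent thus does not depend on $\delta$, on the universal machine, or on how ties are broken. The two halves of the theorem are proved in Sections 4 and 5. Both use the following lemma, which says that Razor pays only for the labels of its sample.

**Lemma 1** *Let $h$ be the hypothesis of Razor on a sample $(X,Y)$ of a concept $c$. With probability $1-o(1)$,*
$$K(X\mid c)\ge mn-n,\qquad K(h)\le K(Y\mid X)+o(m),\qquad K(X\mid h)\ge mn-o(m).$$
*All error terms are uniform in $c$.*

The middle inequality has an average-case predecessor for computable sources with independent labels [Epstein 22]. The proof below is an online covering argument, of the kind used in [Vereshchagin and Vitányi 10].

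**Proof:** The first inequality fails with probability at most $2^{-n}$, by (K1).

For the second, fix $\ell\le m+O(1)$. Enumerate the pairs $(v,y)\in U_n^m\times\{0,1\}^m$ with $K(y\mid v)\le\ell$. There are at most $2^{\ell+1}N^m$ of them. Maintain a list of concepts, initially empty, and call a pair *covered* if some listed concept is consistent with it. After each new pair appears, repeat the following step for as long as possible: append the first concept that is consistent with at least $N^m/m^2$ enumerated but uncovered pairs.

The list never exceeds $m^22^{\ell+1}$ members, so by (K2) each has complexity at most $\ell+O(n)$. Once the last pair has been processed, $c$ is consistent with fewer than $N^m/m^2$ enumerated but uncovered pairs. Thus the probability that $K(Y\mid X)=\ell$ and $(X,Y)$ is uncovered is below $1/m^2$. Since $K(Y\mid X)\le m+O(1)$ always holds, summing over $\ell$ proves the second inequality.

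Finally, $(X,Y)$ is computable from $(X,h)$. By (K3) and the first two inequalities,
$$K(h)+K(X\mid h)\ge K(X)+K(Y\mid X)-O(n)\ge mn+K(h)-o(m).$$
This is the third inequality. □

## 4 Upper Bound on the Coverage of Razor

We first prove a statement about Shannon entropy. Suppose that a consistent hypothesis has no more entropy than the training labels. We will see that it is then almost determined by its own values at $m$ random instances. It must therefore be as unpredictable on new instances as the target is. After a little additional conditioning, the hypothesis and the target are also nearly independent on a new instance, and so their two uncertainties add up in the error.

**Lemma 2** *For each $n$, let $c$ and $h$ be random concepts and $X\in U_n^m$ a random tuple, such that $h(X)=c(X)=:Y$ and $error(h,c)\le\epsilon$. Suppose that $X$ has deficiency $o(m)$ given $c$, and that*
$$\mathbf H(h)\le\mathbf H(Y\mid X)+o(m).\tag{1}$$
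*Then $\mathbf H(c)\le(\Gamma(\epsilon,\sigma)+o(1))N$.*

**Proof:** We use Lemmas 3 and 4 of the appendix. Since $\mathbf H(h\mid X)\ge\mathbf H(Y\mid X)$, Equation (1) gives $\mathbf I(h;X)=o(m)$. Also $\mathbf H(X)\ge mn-o(m)$. Hence $X$ has deficiency $o(m)$ given $h$ as well.

Fix an integer $R\ge2$ and let $j=\lfloor m/R^3\rfloor$. Write $X=(A,J)$, where $J$ consists of the last $j$ entries. Let $x,B_1,B_2,\ldots$ be fresh instances, and let $J'$ be a fresh $j$-tuple. Put
$$V_t=(A,B_1,\ldots,B_t),\qquad\alpha_t=\mathbf H(c(x)\mid V_t,c(V_t),x).$$

We choose $t$ by the pinning method of [Montanari 08] and [Raghavendra and Tan 12]. The sequence $\alpha_t$ is nonincreasing and lies in $[0,1]$. So some $t\in\{0,Rj,\ldots,(R-1)Rj\}$ has $\alpha_{t+Rj}\ge\alpha_t-1/R$. Fix this $t$, and note that $t\le m/R$. Let $V=V_t$ and $W=(V,c(V))$, and define
$$f=\Pr[c(x)=1\mid W,x],\qquad g=\Pr[h(x)=1\mid W,x],$$
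$$\alpha=\mathbb E\,H(f)=\alpha_t,\qquad\beta=\mathbb E\,H(g).$$
By the chain rule, a fresh tuple $Z$ of length $i\le Rj$ satisfies
$$\mathbf H(c(Z)\mid W,Z)=\alpha_t+\cdots+\alpha_{t+i-1}\ge i(\alpha-1/R).\tag{2}$$
We establish three claims.

**Claim 1:** $\mathbf H(h\mid W)\le j\beta+o(m)$.

**Claim 2:** $\mathbf H(h\mid W)\ge j(\alpha-1/R)-o(m)$.

**Claim 3:** $\mathbb E[f(1-f)+g(1-g)]\le\epsilon+R^{-1/2}+o(1)$.

For Claim 1, let $X'=(A,J')$. Both $X$ and $X'$ have deficiency $o(m)$ given $h$. Applying Lemma 4 to each, we get $\mathbf H(h(X')\mid X')=\mathbf H(Y\mid X)+o(m)$. By Equation (1),
$$\mathbf H(h\mid X',h(X'))\le\mathbf H(h)-\mathbf H(h(X')\mid X')\le o(m).$$
Since $W$ contains $A$ and $c(A)=h(A)$, and $J'$ is fresh,
$$\mathbf H(h\mid W)=\mathbf H(h\mid W,J')\le\mathbf H(h(J')\mid W,J')+\mathbf H(h\mid X',h(X'))\le j\beta+o(m).$$

For Claim 2, observe that $(V,J)$ and $(V,J')$ both have length $m+t\le2m$ and deficiency $o(m)$ given $c$. Using $h(J)=c(J)$ in the first line and Lemma 4 in the third,
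$$\begin{aligned}
\mathbf H(h\mid W)&\ge\mathbf H(c(J)\mid W,J)\\
&=\mathbf H(c(V),c(J)\mid V,J)-\mathbf H(c(V)\mid V,J)\\
&\ge\mathbf H(c(V),c(J')\mid V,J')-\mathbf H(c(V)\mid V)-o(m)\\
&=\mathbf H(c(J')\mid W,J')-o(m).
\end{aligned}$$
The claim now follows from Equation (2).

For Claim 3, let $Z$ be a fresh tuple of length $Rj$. By Equation (2) and Claim 1,
$$\begin{aligned}
Rj\,\mathbf H(c(x)\mid W,x,h)&\ge\mathbf H(c(Z)\mid W,Z,h)\\
&\ge\mathbf H(c(Z)\mid W,Z)-\mathbf H(h\mid W)\\
&\ge Rj(\alpha-1/R)-j-o(m).
\end{aligned}$$
Thus $\mathbf I(c(x);h(x)\mid W,x)\le2/R+o(1)$. By the inequalities of Pinsker and Jensen, the conditional law of $(c(x),h(x))$ is within expected total variation distance $R^{-1/2}+o(1)$ of the product of its marginals. Since $\Pr[c(x)\ne h(x)]\le\epsilon$,
$$\mathbb E[f(1-g)+g(1-f)]\le\epsilon+R^{-1/2}+o(1).$$
The expression in brackets equals $f(1-f)+g(1-g)+(f-g)^2$, which proves the claim.

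We now combine the claims. Let $\bar\sigma=\Pr[x\notin A]$. Lemma 3, applied to the number of distinct entries of $A$, gives $\bar\sigma=\sigma_R+o(1)$ with $\sigma_R=e^{-\lambda(1-R^{-3})}$. When $x\in A$, both $f$ and $g$ lie in $\{0,1\}$. Applying Jensen's inequality to $G$ on the event $x\notin A$, we obtain
$$\frac{\alpha+\beta}2\le\bar\sigma\,G\!\left(\frac{\mathbb E[f(1-f)+g(1-g)]}{\bar\sigma}\right).$$
Claims 1 and 2 give $\beta\ge\alpha-1/R-o(1)$. With Claim 3, this yields
$$\alpha\le\sigma_R\,G\!\left(\frac{\epsilon+R^{-1/2}}{\sigma_R}\right)+\frac1R+o(1).$$

The expected number of distinct entries of $V$ is at most $(1-\bar\sigma)N+t$. Also $\mathbf H(c\mid W)\le N\alpha$, by subadditivity. Therefore
$$\mathbf H(c)=\mathbf I(c;V)+\mathbf H(c(V)\mid V)+\mathbf H(c\mid W)\le o(m)+(1-\bar\sigma)N+t+N\alpha,$$
and so
$$\limsup_{n\to\infty}\frac{\mathbf H(c)}N\le\Gamma(\epsilon+R^{-1/2},\sigma_R)+\frac{\lambda+1}R.$$
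Letting $R\to\infty$ completes the proof. □

It is tempting to apply this lemma with $c$ uniform over the concepts that Razor learns. However, that set need not have a short description, so Equation (1) does not follow from Lemma 1. Instead we start from one learned concept and pass to all objects with the same complexity bounds, a device from [Hammer et al. 00]. This gives a conclusion about each individual concept.

**Theorem 2** *Every concept learned by Razor has complexity at most $(\Gamma(\epsilon,\sigma)+o(1))N$. Consequently, the coverage of Razor is at most $2^{(\Gamma(\epsilon,\sigma)+o(1))N}$.*

**Proof:** Let $c_0$ be a learned concept of greatest complexity. Since $\delta<1$, for large $n$ there is a sample $(X_0,Y_0)$ of $c_0$ for which the conclusions of Lemma 1 hold and the hypothesis $h_0$ has error at most $\epsilon$. Put
$$a=K(c_0),\qquad k=K(c_0\mid X_0,Y_0),\qquad\ell=K(h_0).$$
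Let $T$ be the set of pairs $(c,X)$, with $c$ a concept and $X\in U_n^m$, such that

- $K(c)\le a$ and $K(c\mid X,c(X))\le k$, and
- some concept $h$ with $K(h)\le\ell$ satisfies $h(X)=c(X)$ and $error(h,c)\le\epsilon$.

The set $T$ contains $(c_0,X_0)$. It can be enumerated from $n,m,a,k,\ell$ and $\lfloor\epsilon N\rfloor$, which take $O(n)$ bits. By (K2), $\log|T|\ge K(c_0,X_0)-O(n)$. Expanding this complexity in two ways by (K3), and using Lemma 1, we get
$$\log|T|\ge a+K(X_0\mid c_0)-O(n)\ge a+mn-O(n),\tag{3}$$
$$\log|T|\ge K(X_0)+K(Y_0\mid X_0)+k-O(n)\ge mn+\ell+k-o(m).\tag{4}$$

Now let $(c,X)$ be uniform on $T$. Let $Y=c(X)$, and let $h$ be a witness for the second condition. By (K1),
$$\mathbf H(c)\le a+1,\qquad\mathbf H(c\mid X,Y)\le k+1,\qquad\mathbf H(h)\le\ell+1.$$
Since $\log|T|=\mathbf H(c)+\mathbf H(X\mid c)$, Equation (3) shows both that $X$ has deficiency $O(n)$ given $c$ and that $\mathbf H(c)\ge a-O(n)$. Equation (4) shows that
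$$\mathbf H(Y\mid X)=\log|T|-\mathbf H(X)-\mathbf H(c\mid X,Y)\ge\ell-o(m),$$
so Equation (1) holds. Lemma 2 now gives $a\le(\Gamma(\epsilon,\sigma)+o(1))N$. The bound on coverage follows from (K1). □

## 5 Lower Bound on the Coverage of Razor

To match this bound, we take targets from balls around the words of an error-correcting code. This is the arrangement used by the Multi-Balls algorithm of [Almuallim and Dietterich 94] and in superposition coding [Cover 72]. Razor is not told the code. We show that its hypothesis nevertheless lies near the correct center.

**Theorem 3** *The coverage of Razor is at least $2^{(\Gamma(\epsilon,\sigma)-o(1))N}$.*

**Proof:** Fix a rational $p\in(0,\frac12)$ with $2p(1-p)\sigma<\epsilon$. Take a rational $\gamma\in(0,1)$ so small that, with $\sigma'=e^{-(1-\gamma)\lambda}$,
$$p\sigma+(1-2p)(p\sigma'+\gamma)<\epsilon.\tag{5}$$
Write $X=(A,J)$, where $J$ has length $j=\lfloor\gamma m\rfloor$, and let
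$$k=\lfloor(1-\gamma)(1-\sigma')(1-H(p))N\rfloor.$$
Given a list of $2^k$ concepts $u_i$, called *centers*, draw the target as $c=u_\iota\oplus z$. Here $\iota$ is a uniform index, and the values of $z$ are independently 1 with probability $p$. The *decoder* returns the first index whose center has the fewest disagreements with $c$ on the distinct instances of $A$. Call that center $\hat u$.

Some list makes the decoder correct with probability $1-o(1)$. If $\lambda=0$, this is trivial because $k=0$. Otherwise choose the centers independently and uniformly. With probability $1-o(1)$, the tuple $A$ has $d=(1-\sigma'+o(1))N$ distinct entries, and $u_\iota$ disagrees with $c$ on $(p+o(1))d$ of them. Any other center does at least as well with probability at most $2^{-d(1-H(p)-o(1))}$, and a union bound applies.

Fix the lexicographically first list that minimizes the probability of a decoding error. It is computable from $O(n)$ bits. By Fano's inequality,
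$$\mathbf H(c)=\mathbf H(\iota)+\mathbf H(z)-\mathbf H(\iota\mid c)=k+NH(p)-o(N).\tag{6}$$

Let $h$ be the hypothesis of Razor, and let
$$M=\{v\in U_n: v\notin A,\ h(v)\ne\hat u(v)\}.$$
Since $h(A)=c(A)$, this set is computable from $h$, $A$ and $O(n)$ further bits. By Hoeffding's inequality, at most $e^{-2\gamma^2j}N^j$ tuples of length $j$ have less than a fraction $|M|/N-\gamma$ of their entries in $M$. By (K2), all such tuples have complexity $jn-\Omega(m)$ given $(h,A)$. But Lemma 1 and (K3) give $K(J\mid h,A)\ge jn-o(m)$ with probability $1-o(1)$. In that case, at least a fraction $|M|/N-\gamma$ of the entries of $J$ lie in $M$.

When $\hat u=u_\iota$, consistency implies that an entry of $J$ lies in $M$ exactly when it lies in $\{v\notin A:z(v)=1\}$. This last set is independent of $J$, and its density tends to $p\sigma'$ in probability. Hence, with probability $1-o(1)$,
$$\hat u=u_\iota\qquad\text{and}\qquad|M|\le(p\sigma'+\gamma+o(1))N.$$

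Now condition on $\iota$, $X$ and $z(X)$. These determine $h$, $\hat u$ and $M$, while the unseen values of $z$ keep their original distribution. If $\hat u=u_\iota$, the unseen instances are misclassified independently, with probability $1-p$ inside $M$ and $p$ outside it. So with probability $1-o(1)$, the error of $h$ is at most the left side of Equation (5) plus $o(1)$, and hence below $\epsilon$.

By Markov's inequality, $c$ belongs with probability $1-o(1)$ to the set $C$ of concepts that Razor learns. Thus $\mathbf H(c)\le\log|C|+o(N)$, and Equation (6) gives
$$\liminf_{n\to\infty}\frac{\log|C|}N\ge(1-\gamma)(1-\sigma')(1-H(p))+H(p).$$
Let $\gamma\to0$, and then let $H(p)\to G(\epsilon/\sigma)$. The right side tends to $\Gamma(\epsilon,\sigma)$. □

Theorems 2 and 3 together prove Theorem 1.

The same targets show that Razor does not maximize coverage. An algorithm that returns $\hat u$, corrected on the sampled instances, has error $p\sigma+o(1)$ on them. For $\epsilon<\sigma/2$, the same count gives it an exponent of at least $1-\sigma+\sigma H(\epsilon/\sigma)$, which exceeds $\Gamma(\epsilon,\sigma)$.

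**Corollary 1** *There is a unique $\sigma^*\in(2\epsilon,1)$ with $\Gamma(\epsilon,\sigma^*)=H(\epsilon)$. The ratio of the coverage of Razor to that of Blind is $2^{-\Omega(N)}$ if $\sigma>\sigma^*$, and $2^{\Omega(N)}$ if $\sigma<\sigma^*$.*

**Proof:** The continuous function $1-\Gamma=\sigma(1-G(\epsilon/\sigma))$ is zero for $\sigma\le2\epsilon$ and strictly increasing thereafter. Moreover, $\Gamma(\epsilon,1)=G(\epsilon)<G(2\epsilon(1-\epsilon))=H(\epsilon)$. Now apply Theorem 1. □

Table 1 gives numerical values for $\epsilon=0.1$, where $1-\sigma^*\approx0.18$. Large-Ball is included for comparison. On a target that differs from its default concept in $wN$ places, its error concentrates at $w\sigma$. Its exponent is therefore $H(\epsilon/\sigma)$ when $\epsilon\le\sigma/2$.

Table 1: Limiting Values of $N^{-1}\log(\text{coverage})$ for $\epsilon=0.1$.

| Fraction seen, $1-\sigma$ | 0 | 0.10 | 0.25 | 0.50 |
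|---|---|---|---|---|
| Blind | 0.469 | 0.469 | 0.469 | 0.469 |
| Large-Ball | 0.469 | 0.503 | 0.567 | 0.722 |
| Razor | 0.298 | 0.391 | 0.530 | 0.754 |

## 6 Coverage of Decision Tree Algorithms

Decision trees are not a universal language, so Theorem 1 does not apply to them. We handle them through a bound that depends only on the length of the hypotheses. The assumptions on $m$ made in Section 3 are now dropped.

### 6.1 The Cost of Consistency

Let $\mathcal H$ be a set of concepts. Say that an algorithm learns $c$ *within* $\mathcal H$ if, with probability at least $1-\delta$, its hypothesis belongs to $\mathcal H$ and has error at most $\epsilon$.

The proof below compares two independent runs on the same target. High coverage forces the two hypotheses to agree almost everywhere. Consistency then forces the small set where they differ to contain many training instances. Such a set is expensive to describe, as in the lower bound for approximate membership testers of [Carter et al. 78].

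**Theorem 4** *Let $0<\epsilon_0<\epsilon$. There are $\kappa>0$ and $m_0$, depending only on $\epsilon_0,\epsilon,\delta$, with the following property. If $m\ge m_0$, $b\ge0$ and $|\mathcal H|\le2^{bm}$, then a consistent algorithm learns at most*
$$2^{\,N(H(\epsilon)-\kappa2^{-b/\epsilon_0})+3m}$$
*concepts within $\mathcal H$.*

**Proof:** Let $\Delta=\log\frac1{1-\delta}$ and $\epsilon_1=(\epsilon_0+\epsilon)/2$. Choose $m_0\ge2\Delta$ with $\sqrt{\Delta/m_0}\le\epsilon_1-\epsilon_0$.

Let $c$ be uniform on the set $C$ of concepts learned within $\mathcal H$, which we may assume is nonempty. Given $c$, draw $X$ and $X'$ independently and uniformly from the tuples on which the algorithm succeeds. Let $h$ and $h'$ be the resulting hypotheses. Each tuple has deficiency at most $\Delta$ given $c$ and the other tuple. The two samples contain $2m$ labels, so
$$\log|C|=\mathbf I(c;h,h')+\mathbf H(c\mid h,h')\le3m+\mathbf H(c\mid h,h').\tag{7}$$

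For a fresh instance $x$, let
$$\eta=\Pr[h(x)\ne c(x)]=\Pr[h'(x)\ne c(x)]\le\epsilon,\qquad q=\Pr[h(x)\ne h'(x)].$$
If $\eta\le\epsilon_1$, then $\mathbf H(c\mid h,h')\le NH(\epsilon_1)$, and the theorem holds with any $\kappa\le H(\epsilon)-H(\epsilon_1)$. Assume that $\eta>\epsilon_1$.

The hypotheses are both wrong at $x$ with probability $\eta-q/2$, and both right with probability $1-\eta-q/2$. Predict $c(x)$ by giving probability $1-\eta$ to their common label when they agree, and $\frac12$ to each label otherwise. Entropy is at most expected logarithmic loss, so
$$\begin{aligned}
\frac{\mathbf H(c\mid h,h')}N&\le q+\left(\eta-\frac q2\right)\log\frac1\eta+\left(1-\eta-\frac q2\right)\log\frac1{1-\eta}\\
&=H(\eta)-\frac q2\log\frac1{4\eta(1-\eta)}\\
&\le H(\epsilon)-\frac q2\log\frac1{4\epsilon(1-\epsilon)}.
\end{aligned}\tag{8}$$

It remains to bound $q$ from below. Let $x^*$ be a uniformly chosen entry of $X$. Apply Lemma 3, conditioning on $(c,h')$, to the fraction of entries of $X$ that $h'$ misclassifies. Since $h(x^*)=c(x^*)$, this gives
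$$\Pr[h(x^*)\ne h'(x^*)]\ge\eta-\sqrt{\Delta/m}\ge\epsilon_0.$$
On the other hand,
$$m\,\mathbf H(x^*\mid h,h')\ge\mathbf H(X\mid h,h')\ge\mathbf H(X\mid h')-\mathbf H(h)\ge mn-\Delta-bm.$$
The Kullback–Leibler divergence of the law of $(h,h',x^*)$ from that of $(h,h',x)$ equals $n-\mathbf H(x^*\mid h,h')$, and is therefore at most $b+1$. The two hypotheses disagree with probability at least $\epsilon_0$ under the first law, and with probability $q$ under the second. By the data processing inequality,
$$\epsilon_0\log\frac1q-1\le b+1.$$
Thus $q\ge2^{-(b+2)/\epsilon_0}$, and Equations (7) and (8) give the theorem. □

**Corollary 2** *Let $n\le m=o(N)$. The least value of $\log|\mathcal H|$ for which some consistent algorithm learns within $\mathcal H$ at least as many concepts as Blind learns is*
$$(\epsilon+o(1))\,m\log(N/m).$$

**Proof:** By Theorem 4, matching Blind requires $\kappa2^{-b/\epsilon_0}N\le3m+O(n)=O(m)$. Hence $b\ge\epsilon_0\log(N/m)-O(1)$, for every $\epsilon_0<\epsilon$.

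Conversely, let $\mathcal H$ consist of the concepts that differ from the default concept of Large-Ball in at most $\epsilon m+m^{2/3}$ places. Then $\log|\mathcal H|$ has the stated value. By Hoeffding's inequality, for large $n$ Large-Ball learns within $\mathcal H$ every concept that is $\epsilon$-close to its default. □

The quantity in Corollary 2 is the cost of listing $\epsilon m$ exceptional instances. Memorization has been proved necessary for particular learning tasks before [Brown et al. 21]. Here no task is specified, and it is forced by consistency and coverage alone.

### 6.2 ID3 and MDT

A decision tree in which every leaf receives a training example has at most $m$ leaves. This includes the trees of MDT. It also includes those of unpruned ID3 [Quinlan 86], with the convention that a feature constant on the examples at a node is not tested there.

**Theorem 5** *There are $m_0$ and $\gamma>0$, depending only on $\epsilon$ and $\delta$, such that the following holds for $m_0\le m\le\gamma N$. Let $r=\log(N/m)$. Every consistent algorithm that returns a decision tree with at most $m$ leaves has coverage at most*
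$$2^{-N/r^{2/\epsilon}}$$
*times that of Blind.*

**Proof:** We count the possible hypotheses. We may assume that no feature is tested twice on a path. There are at most $4^m$ tree shapes, and at most $2^m$ labelings of the leaves of each.

Given the tests above it, an internal node at depth $d$ has $n-d$ possible tests. If $d>\log m$, this number is at most $r$. If $d=\lfloor\log m\rfloor-i$ with $i\ge0$, it is at most $r+i+1\le r2^{i+1}$, and there are at most $m2^{-i}$ such nodes. Since $\sum_{i\ge0}(i+1)2^{-i}=4$, each shape admits at most $(16r)^m$ assignments of tests.

Thus Theorem 4 applies with $b=7+\log r$. Take $\epsilon_0=2\epsilon/3$. For $2\le r\le n$ we have $n/N\le r2^{-r}$. The logarithm of the ratio of the two coverages is therefore at most
$$-N\left(\kappa'r^{-3/(2\epsilon)}-O(r2^{-r})\right)$$
for a constant $\kappa'>0$. This is at most $-N/r^{2/\epsilon}$ once $r$ exceeds a suitable constant. □

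### 6.3 Discussion

Both restrictions on $m$ in Theorem 5 are needed:

1. If $m\ge N\ln\frac1{\epsilon\delta}$, the expected unseen fraction is at most $\epsilon\delta$. By Markov's inequality, every consistent algorithm then learns every concept. Thus the sample size beyond which ID3 and MDT stay ahead of Blind is $\Theta(2^n)$.
2. If $m=1$ and $\delta\ge\epsilon$, both algorithms return a constant and learn the $\epsilon$-balls around both constant concepts. In this case they learn more concepts from a single example than from any number of examples between $m_0$ and $\gamma2^n$.

## 7 Conclusion and Future Extensions

We asked how Occam's razor fares when a bias is judged by the number of concepts it learns. In its ideal form it has coverage exponent $\Gamma(\epsilon,\sigma)$, and it trails an algorithm that ignores the data until a constant fraction of the instance space has been seen. ID3 and MDT trail over a range of the same order.

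Almuallim and Dietterich found Large-Ball unsatisfying because it stores its sample and does not compress it. Corollary 2 shows that, for $n\le m=o(2^n)$, every consistent algorithm of comparable coverage needs as much storage.

Two problems remain. First, we have not determined the exact exponents of ID3 and MDT. Second, Theorem 5 does not cover FRINGE, whose tests are constructed features. Theorem 4 would apply to it given a good enough bound on the total length of those features.

## Appendix

**Lemma 3** *Let $Z\in U_n^k$ have deficiency at most $\Delta$ given $T$, and let $Z'$ be a fresh $k$-tuple. Suppose that changing one entry of $v$ changes $F(T,v)$ by at most $\Lambda$. Then*
$$|\mathbb E\,F(T,Z)-\mathbb E\,F(T,Z')|\le\Lambda\sqrt{k\Delta}.$$

**Proof:** Marton's inequality [Marton 86] states that a distribution on $k$-tuples with divergence $D$ from a product distribution can be coupled to it so that the expected number of differing entries is at most $\sqrt{kD}$. Apply this to the law of $Z$ given each value of $T$. The divergences from the uniform distribution average to the deficiency, and the lemma follows from the concavity of the square root. □

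**Lemma 4** *Let $z$ be a random concept and let $k\le2m$. Suppose that $Z\in U_n^k$ has deficiency $\Delta=o(m)$ given $z$, and let $Z'$ be a fresh $k$-tuple. Then*
$$\mathbf H(z(Z)\mid Z)=\mathbf H(z(Z')\mid Z')+o(m).$$

**Proof:** For a fixed tuple $v$, let $Q_0(\cdot\mid v)$ be the law of $z(v)$. For $0<\rho<\frac12$, let $Q_\rho(\cdot\mid v)$ be the law obtained by flipping each of the $k$ labels independently with probability $\rho$. Then $Q_\rho\ge(1-\rho)^kQ_0\ge2^{-2\rho k}Q_0$. Put
$$F(z,v)=-\log Q_\rho(z(v)\mid v).$$
The probability in this definition is an average of products of $k$ factors, each equal to $\rho$ or $1-\rho$. Changing one entry of $v$ affects only one factor in each product. It therefore changes $F$ by at most $\log(1/\rho)$.

Since entropy is at most expected logarithmic loss,
$$\mathbf H(z(Z)\mid Z)\le\mathbb E\,F(z,Z)\le\mathbb E[-\log Q_0(z(Z)\mid Z)]+2\rho k.$$
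The last expectation exceeds $\mathbf H(z(Z)\mid Z)$ by the average divergence of the conditional law of $z(Z)$ given $Z$ from $Q_0(\cdot\mid Z)$. By data processing, this divergence is at most $\mathbf I(z;Z)\le\Delta$. Hence
$$0\le\mathbb E\,F(z,Z)-\mathbf H(z(Z)\mid Z)\le\Delta+2\rho k.$$
The same holds for $Z'$. By Lemma 3, the two entropies in the statement differ by at most
$$\Delta+2\rho k+\sqrt{k\Delta}\,\log(1/\rho)\le4\rho m+o(m).$$
Since $\rho$ is arbitrary, the lemma follows. □
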